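# The Limits of Exact Virtual Weights for Real-Valued Geometric Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

Goldman and Scott learn real-valued multiple-instance geometric patterns in $\{1,\dots,s\}^d$, for constant $d$, by running the exponentiated gradient algorithm EGU with one weight per box. For boxes of one shape under the 1-norm, their virtual weights technique yields EGU's exact predictions in time polynomial in $\log s$. They expected the same for the 2-norm and the $\infty$-norm, and they asked about arbitrary boxes.

We determine how far exact simulation extends in these directions. Our model is unit-cost real arithmetic with exponentials, logarithms, rounding and arbitrary precomputed tables, and our lower bounds in it are unconditional. Among piecewise analytic norms, boxes of one shape admit time polynomial in $\log s$ if and only if the unit ball is a polytope. Arbitrary boxes require $\Omega(s/\log s)$ steps under every norm, which is tight up to polylogarithmic factors for the 1-norm and the $\infty$-norm. For the 2-norm in the plane, listing all the weights is optimal up to polylogarithmic factors.

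These bounds concern exact predictions and do not exclude approximation. For ramp-shaped membership functions with exponentially many slopes we also prove a finite-precision result: computing $O(\log s)$ bits of a prediction is #P-hard under randomized reductions, already for $d=1$.

**Keywords:** virtual weights, Exponentiated Gradient algorithm, geometric patterns, multiple-instance learning, algebraic complexity, lower bounds

## 1. Introduction

The loss of a multiplicative update algorithm grows only logarithmically with the number of attributes, so one can afford exponentially many of them. The difficulty is then to compute the predictions. The virtual weights technique of Maass and Warmuth (1998) does this by collecting attributes of equal weight into a small number of groups.

Goldman and Scott (2000) carried the technique to a setting with exponentially many *different* weights. Their attributes are boxes, and a point's membership in a box decreases with its distance from the center. When all boxes have one shape and distance is measured in the 1-norm, the weights in a group form geometric progressions, which can be summed in closed form.

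Their last section proposes several extensions. They expect the sums to be solvable for the 2-norm and the $\infty$-norm. They ask for a method that handles arbitrary boxes, anticipating a closed form that contains harmonic numbers. They also suggest Gaussian and ramp-shaped membership functions, and ask whether the function itself can be chosen from a very large set.

We settle exact simulation for these extensions, with Gaussians of rational variance and with ramps whose slopes form an arithmetic progression. The table gives the cost of an exact prediction for norm-based membership. The upper bounds omit factors polynomial in the bag size and the number of trials. The lower bounds hold at the second trial with bags of one point, and "one shape" there means a cube of side about $s/2$.

| Boxes | Norm | Lower bound | Upper bound |
|---|---|---|---|
| one shape | any polyhedral norm | | $\log^{O(1)} s$ |
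| one shape, $d\ge2$ | $\ell$-norm, $1<\ell<\infty$ | $\Omega(s^{1/4})$ | $O(s^d)$ |
| one shape, $d=2$ | 2-norm | $\Omega(s^2/\log s)$ | $O(s^2)$ |
| all | 1-norm or $\infty$-norm | $\Omega(s/\log s)$ | $s\log^{O(1)} s$ |
| all, $d=2$ | 2-norm | $\Omega(s^4/\log^2 s)$ | $O(s^4)$ |

The lower bound in the second row holds for every piecewise analytic norm that is not polyhedral, which gives a dichotomy. In particular, the expectation of Goldman and Scott is correct for the $\infty$-norm and incorrect for the 2-norm. For arbitrary boxes there is no short closed form even if harmonic numbers are supplied for free.

All of these lower bounds come from one lemma. If a short program computes a sum of exponentials, then the exponents have few distinct integer combinations with bounded coefficients. The remaining work is to show that membership values have many such combinations.

Section 2 defines the model, and Section 3 illustrates the argument on intervals. Sections 4 and 5 discuss earlier work and state the results that we borrow. Section 6 proves the bounds in the table, and Section 7 treats Gaussians and ramps. Section 8 covers other update rules and approximation.

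## 2. A Model of Exact Simulation

Let $S=\{1,\dots,s\}$. The dimension $d$ and a norm $\|\cdot\|$ on $\mathbb R^d$ are fixed, and implied constants may depend on them. A *box* $b\subseteq S^d$ is a product of integer intervals. It has a center $\mathbf c_b$ and a radius $\rho_b=\max_{\mathbf p\in b}\|\mathbf p-\mathbf c_b\|$. Following Goldman and Scott, we set

$$\mu_b(\mathbf p)=\begin{cases}1-\|\mathbf p-\mathbf c_b\|/\rho_b&\text{if }\mathbf p\in b,\\ 0&\text{otherwise.}\end{cases}\tag{1}$$

A one-point box has membership 1 at its point.

A *bag* $P$ is a nonempty set of at most $m$ points. The attribute $A_b(P)$ is the average of $\mu_b$ over $P$, or alternatively its maximum. Our results for (1) hold for both choices.

Fix a family $\mathcal B$ of boxes and a learning rate $\eta>0$. On bags $P_1,P_2,\dots$ with labels $y_1,y_2,\dots\in[0,1]$, EGU with square loss (Kivinen and Warmuth, 1997) predicts

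$$\hat y_t=\frac1{|\mathcal B|}\sum_{b\in\mathcal B}A_b(P_t)\exp\Big(\sum_{j<t}u_jA_b(P_j)\Big),\qquad u_j=2\eta\,(y_j-\hat y_j).\tag{2}$$

The algorithm of Goldman and Scott evaluates (2) using arithmetic and exponentiation on real numbers. We allow considerably more. A *program* works on real registers, and in one step it may do any of the following:

- add, subtract or multiply;
- compare a number with zero and branch, take a floor, or flip a coin;
- access a register, or an entry of a precomputed table of reals, at an integer address;
- apply a function from a fixed finite *library*.

The program and its table may depend arbitrarily on $s$, $\mathcal B$ and $\eta$.

A library function is an analytic function $\phi_1$ on an open interval that has analytic *companions* $\phi_2,\dots,\phi_e$ on that interval, such that each $\phi_i'$ is a polynomial in $\phi_1,\dots,\phi_e$. The library contains $\exp$, $\ln$, and the reciprocal on each half-line, so division, roots and real powers are available. It may also contain functions such as $\sin$, $\arctan$ and the error function.

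A *straight-line program* in a variable $u$ is a sequence of instructions. Each is a real constant, a sum or product of earlier results, or a library function applied to an earlier result. The variable $u$ counts as an earlier result.

## 3. Motivating Example

Let $d=1$, and present the same one-point bag twice. Away from the ends of $S$, the intervals of half-length $q$ contribute a multiple of

$$\sum_{x=-q}^{q}\Big(1-\frac{|x|}q\Big)\,e^{u_1(1-|x|/q)}$$

to the second prediction. There are $q+1$ different weights here, yet the geometric series formula evaluates the sum in a constant number of steps. Counting distinct weights therefore gives no lower bound.

What matters is that the membership values are all multiples of $1/q$. Adding them in all possible ways, with small coefficients, produces only polynomially many numbers. Once $q$ varies, this changes. The reciprocals of distinct primes have distinct subset sums, so exponentially many numbers arise. We will show that a short program cannot produce such growth.

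## 4. Related Work

Exact implicit implementations of multiplicative updates are known for unions of boxes (Maass and Warmuth, 1998), Boolean geometric patterns (Goldman et al., 2001), and paths in graphs (Takimoto and Warmuth, 2003).

The negative results we know of require a growing dimension. Khardon et al. (2005) prove that simulating Winnow over all monotone monomials is #P-hard. Tao et al. (2004) prove #P-completeness of a box-counting problem from multiple-instance learning. Chawla et al. (2004) study approximation of large weighted sums. We know of no earlier lower bound for virtual weights in constant dimension.

Barvinok (1994) gives short formulas for exponential sums with linear exponents over the lattice points of a polytope. In the other direction, Nguyen and Pak (2018) show that truncated theta functions have no short generating functions unless $\#\mathrm P\subseteq\mathrm{FP/poly}$. Our bounds concern different sums. They are unconditional and apply to general programs.

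Several classical ideas enter our proofs.

- Counting independent products of a program's outputs is the method of Shoup and Smolensky (1997), following work of Strassen (1974) and Heintz and Sieveking (1980) on hard polynomials.
- Describing compositions of special functions by polynomial differential equations goes back to Shannon (1941). The rank bound in Lemma 1 is also a standard transcendence degree argument. It does not suffice for arbitrary intervals, where all membership values are rational.
- Our difference operators are products of the kind studied by Atkinson (1961) for a problem of Erdős and Szekeres. Our use of rapidly decreasing linear forms resembles the independence criterion of Nesterenko (1985).
- Encoding subset sum by divisors in an interval, as in Theorem 8, is folklore. We recall it from an answer of P. Shor on Theoretical Computer Science Stack Exchange.

## 5. Lattice Sums and Primes

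Our upper bounds use the following result.

**THEOREM 1.** *(Barvinok, 1994; Barvinok and Pommersheim, 1999) For fixed $D$, a polynomial-time algorithm takes a rational polytope $Q\subset\mathbb R^D$ and produces an identity*

$$\sum_{\mathbf z\in Q\cap\mathbb Z^D}\mathbf X^{\mathbf z}=\sum_i\pm\frac{\mathbf X^{\mathbf v_i}}{\prod_j(1-\mathbf X^{\mathbf w_{ij}})}.$$

*The exponents are integer vectors, each $\mathbf w_{ij}$ is nonzero, and each product has at most $D$ factors.*

We also use the prime number theorem and these facts.

- **(F1)** Square roots of distinct squarefree positive integers are linearly independent over $\mathbb Q$ (Besicovitch, 1940).
- **(F2)** There are $\Omega(x/\log x)$ primes up to $x$ that are congruent to 1 modulo 4. Each is a sum of two squares.
- **(F3)** There are $\Omega(r^2/\log r)$ primes $h_1^2+h_2^2$ with integers $h_1,h_2\in[r/2,r]$. This follows from the equidistribution of Gaussian primes in sectors (Hecke, 1920).
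- **(F4)** The interval $[x,x+x^{3/4}]$ contains $(1+o(1))x^{3/4}/\ln x$ primes (Huxley, 1972).

## 6. The Bounds

### 6.1. Reduction to Counting Sums

For a finite set $\Lambda\subset\mathbb R$ and an integer $h\ge1$, define

$$\Sigma_h(\Lambda)=\Big\{\sum_{\lambda\in\Lambda}m_\lambda\lambda\;:\;m_\lambda\in\mathbb Z,\ |m_\lambda|\le h\Big\}.$$

The *rank* of $\Lambda$ is the dimension of its span over $\mathbb Q$.

**LEMMA 1.** *Let $F(u)=\sum_{\lambda\in\Lambda}a_\lambda e^{\lambda u}$, where $\Lambda\ne\emptyset$ and every $a_\lambda\ne0$. Suppose that a straight-line program of length $n\ge1$ computes $F$, or $F'/F$, on an open interval. Then for every $h\ge1$,*

$$n\ge c\,\frac{\log|\Sigma_h(\Lambda)|}{\log(2h|\Lambda|)},$$

*where $c>0$ depends only on the library. In particular, $n\ge c\operatorname{rank}\Lambda$.*

**Proof:** Let $J=|\Lambda|$. Form a list $G$ of functions on the interval, consisting of $u$, $F$, the result of every instruction, and the companions $\phi_i(g)$ of every library call $\phi_1(g)$. For a sufficiently large constant $C$ we have $|G|\le Cn$.

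Let $V_e$ be the real vector space spanned by products of at most $e$ members of $G$, with repetition allowed. Then

$$\dim V_e\le(e+1)^{Cn}.$$

We claim that a function introduced at instruction $i$ has its derivative in $V_{Ci}$. This follows by induction from $u'=1$ and the identities

$$(f+g)'=f'+g',\qquad (fg)'=f'g+fg',\qquad \phi_j(g)'=\phi_j'(g)\,g',$$

because $\phi_j'(g)$ is a polynomial of bounded degree in members of $G$. If the program computes $F'/F$, we also have $F'=(F'/F)F\in V_2$. Thus in both cases every member of $G$ has its derivative in $V_{Cn}$. By the product rule, differentiation maps $V_e$ into $V_{e+Cn}$.

Now $F\in V_1$, and for each $\lambda\in\Lambda$,

$$\prod_{\lambda'\in\Lambda\setminus\{\lambda\}}\Big(\frac{d}{du}-\lambda'\Big)F=a_\lambda\prod_{\lambda'\ne\lambda}(\lambda-\lambda')\cdot e^{\lambda u}.$$

The constant on the right is nonzero, so $e^{\lambda u}\in V_{CJn}$.

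Let $\sigma_0=h\sum_{\lambda\in\Lambda}\lambda$. For any $\sigma=\sum m_\lambda\lambda\in\Sigma_h(\Lambda)$ we obtain

$$e^{(\sigma+\sigma_0)u}=\prod_{\lambda}\big(e^{\lambda u}\big)^{m_\lambda+h}\in V_{2ChJ^2n}.$$

Exponentials with distinct exponents are linearly independent on every open interval. Hence

$$|\Sigma_h(\Lambda)|\le(2ChJ^2n+1)^{Cn}.$$

If $n\le J$, the right side is $(2hJ)^{O(n)}$. If $n>J$, the same estimate follows from $|\Sigma_h(\Lambda)|\le(2h+1)^J$. This proves the first claim.

For the second, use $|\Sigma_h(\Lambda)|\ge(2h+1)^{\operatorname{rank}\Lambda}$ and let $h\to\infty$. □

We apply the lemma to a single sequence of bags. Put

$$r=\lfloor(s-1)/4\rfloor,\qquad \mathbf p=(2r+1,\dots,2r+1),\qquad P_1=P_2=\{\mathbf p\}.$$

Any integer box that contains $\mathbf p$ and has half-sides at most $r$ lies in $S^d$. By (2), the second prediction is $F(u_1)$, where

$$F(u)=\frac1{|\mathcal B|}\sum_{b\in\mathcal B}\mu_b(\mathbf p)\,e^{u\mu_b(\mathbf p)}.$$

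From now on $\Lambda$ is the set of nonzero values $\mu_b(\mathbf p)$. Each occurs in $F$ with a positive coefficient, and $|\Lambda|\le s^{2d}$.

**LEMMA 2.** *Let $n^*$ be the least length of a straight-line program that computes $F$ on some open interval. Consider any program, and count its steps up to the second prediction.*

1. *For all but countably many labels $y_1\in[0,1]$, every run that outputs $\hat y_2$ correctly takes $\Omega(n^*)$ steps.*
2. *If the program is deterministic and correct for all rational labels, then it takes $\Omega(n^*)$ steps for some rational label.*

**Proof:** The *trace* of a run records the instructions and addresses used, together with the outcomes of all comparisons, floors and coin flips. There are countably many finite traces.

Since $\hat y_1$ is a constant, $y_1$ is an affine function of $u=u_1$. A trace of $n$ steps therefore defines a straight-line program of length $O(n)$, in which floors and table entries become constants. That program is defined on a countable union of open intervals and is analytic on each.

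On each such interval, its output either equals $F$ identically or agrees with $F$ on a countable set. Discard the labels in all these countable sets. A correct run on any remaining label yields a straight-line program for $F$ on an interval, which proves part 1.

For part 2, suppose that $n$ steps suffice for every rational label. Starting from $(0,1)$, we shrink an open interval of labels so that all its members share the same first $i$ steps. On such an interval, every register is analytic in the label.

The argument of the next comparison or floor is either constant or avoids the integers on some subinterval. In both cases the outcome is constant on a subinterval. A library call is defined at any rational label in the current interval, and hence near that label.

After at most $n$ steps the program halts throughout an interval. Its output there is continuous and correct at rational labels, so it is correct on the whole interval. □

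Below, we say that the second prediction *needs* a given number of steps when the bound holds in both senses of Lemma 2.

### 6.2. Boxes of Many Sizes

Goldman and Scott handle several shapes by running their procedure once per shape. In general this linear cost is unavoidable.

**THEOREM 2.** *Fix any norm and any $d\ge1$. Suppose that $\mathcal B$ contains all cubes whose half-side is one of $K$ distinct primes in $[r/2,r]$. Then the exact second prediction needs $\Omega(K)$ steps. For the family of all boxes it needs $\Omega(s/\log s)$ steps.*

**Proof:** Let $\rho$ be the radius of $[-1,1]^d$, and put $\kappa=\|\mathbf e_1\|/\rho\in(0,1]$. A cube centered at $\mathbf p$ shows that $1\in\Lambda$. For each given prime $q$, the cube of half-side $q$ centered at $\mathbf p+\mathbf e_1$ shows that $1-\kappa/q\in\Lambda$.

Consequently $\Sigma_{r^2}(\Lambda)$ contains all the numbers

$$\kappa\sum_q\frac{m_q}q,\qquad 0\le m_q<q.$$

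These are distinct. Indeed, clearing denominators in an equality between two of them and reducing modulo $q$ shows that the two values of $m_q$ agree.

Thus $|\Sigma_{r^2}(\Lambda)|\ge(r/2)^K$, while $\log(2r^2|\Lambda|)=O(\log r)$. Lemmas 1 and 2 give the bound $\Omega(K)$. For all boxes, the prime number theorem supplies $K=\Omega(s/\log s)$. □

### 6.3. Curved Norms

Call a norm *curved* if it is analytic on some open set and its Hessian is not identically zero there. For $d\ge2$, this includes the $\ell$-norm for every real $1<\ell<\infty$.

We assume nothing about the arithmetic nature of the norm's values. We instead use high-order differences to construct integer combinations of widely separated magnitudes.

**THEOREM 3.** *For any curved norm, if $\mathcal B$ contains all cubes of half-side $r$, then the exact second prediction needs $\Omega(s^{1/4})$ steps.*

**Proof:** *Restricting the norm to a line.* By homogeneity and the density of rational points, there is an integer vector $\mathbf v$ near which the norm is analytic and at which its Hessian is nonzero. The Hessian is positive semidefinite, so it has a positive diagonal entry. Let $\mathbf w$ be the corresponding coordinate vector. For small $z$,

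$$\|\mathbf v+z\mathbf w\|=\sum_{j\ge0}\gamma_jz^j,$$

where $\gamma_2>0$ and $|\gamma_j|\le C^j$ for some constant $C$ and all $j\ge1$.

For large $x$, define

$$g(x)=\|x\mathbf v+\mathbf w\|=\gamma_0x+\gamma_1+\sum_{j\ge0}\gamma_{j+2}\,x^{-j-1}.$$

Since $\binom{N+j}j\le(N+1)^j$, termwise differentiation gives

$$g^{(N)}(x)=\frac{(-1)^NN!}{x^{N+1}}\sum_{j\ge0}\gamma_{j+2}\binom{N+j}{j}x^{-j}
=\frac{(-1)^NN!}{x^{N+1}}\big(\gamma_2+O(N/x)\big).\tag{3}$$

This estimate is uniform for $N\ge2$ and $N/x$ sufficiently small.

Let $q$ be the largest integer with $2q^4\|\mathbf v\|_\infty+1\le r$. Then $q=\Theta(s^{1/4})$, and we may assume that it is large. Write $\rho$ for the radius of a cube of half-side $r$. For every integer $x\in[q^4,2q^4]$, the cube centered at $\mathbf p+x\mathbf v+\mathbf w$ shows that

$$1-g(x)/\rho\in\Lambda\cup\{0\}.$$

*Constructing small combinations.* Let $E$ be the shift operator, $(Ef)(x)=f(x+1)$. For integers $q/2\le a\le q$, put

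$$D_a=\prod_{0\le i<j<a}(E^{j-i}-1),\qquad L_a=(D_ag)(q^4).$$

The operator $D_a$ has $N_a=\binom a2$ factors and degree at most $q^3$ in $E$. Up to a power of $E$, it equals the Vandermonde determinant $\det(E^{ij})_{0\le i,j<a}$. Its coefficients are therefore integers whose absolute values sum to at most $a!$.

Since $D_a$ annihilates constants, $L_a/\rho$ is an integer combination of members of $\Lambda$ whose coefficients have total absolute value at most $a!$.

Write each difference in $D_a$ as an integral and apply the mean value theorem. This gives

$$L_a=\Pi_a\,g^{(N_a)}(\xi_a),\qquad \Pi_a=\prod_{0\le i<j<a}(j-i),$$

for some $\xi_a\in[q^4,q^4+q^3]$. By (3), $L_a\ne0$.

For $q/2\le a<q$ we have $\Pi_{a+1}/\Pi_a=a!$ and $N_{a+1}=N_a+a\le q^2$. Hence (3) also gives

$$\begin{aligned}
\left|\frac{L_{a+1}}{L_a}\right|
&\le 2\,a!\,\frac{N_{a+1}!}{N_a!}\,\frac{\xi_a^{N_a+1}}{\xi_{a+1}^{N_a+a+1}}\\
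&\le 2\,q^a\,q^{2a}\,q^{-4a}\,(1+1/q)^{q^2}\\
&\le 2e^q\,q^{-q/2}\;\le\; q^{-q/3}.
\end{aligned}$$

*Counting.* Let $H=\lfloor q^{q/3}\rfloor$, and consider the numbers

$$\frac1\rho\sum_{q/2\le a\le q}m_aL_a,\qquad m_a\in\{0,\dots,H-1\}.$$

They are distinct. If two digit sequences first differ at index $a$, that index changes the sum by at least $|L_a|$. The finitely many later indices change it by less than $(H-1)|L_a|\sum_{j\ge1}H^{-j}=|L_a|$.

All these numbers lie in $\Sigma_h(\Lambda)$ for $h=q^{2q}\ge qH\,q!$. Thus

$$\log|\Sigma_h(\Lambda)|\ge\frac q2\log H=\Omega(q^2\log q),\qquad \log(2h|\Lambda|)=O(q\log q).$$

Lemmas 1 and 2 give the bound $\Omega(q)$. □

For the 2-norm, number theory gives more. In the plane, the next two bounds are within polylogarithmic factors of the number of attributes.

**THEOREM 4.** *Let $d\ge2$ and use the 2-norm. The exact second prediction needs $\Omega(s^2/\log s)$ steps for the family of cubes of half-side $r$. It needs $\Omega(s^4/\log^2s)$ steps for the family of all boxes.*

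**Proof:** In both cases $1\in\Lambda$. So the rational span of $\Lambda$ contains $\|\mathbf p-\mathbf c_b\|_2/\rho_b$ for every $b\in\mathcal B$ of positive radius that contains $\mathbf p$.

For cubes, write a prime $q\le r^2$ with $q\equiv1\pmod 4$ as $x_1^2+x_2^2$. Place the center at offset $(x_1,x_2,0,\dots,0)$ from $\mathbf p$. The resulting ratio is $\sqrt q/(r\sqrt d)$. By (F1) and (F2), the rank of $\Lambda$ is $\Omega(r^2/\log r)$.

For all boxes, use such primes $q\le r^2/4$ together with primes $q'=h_1^2+h_2^2$ from (F3). The box with half-sides $(h_1,h_2,0,\dots,0)$ and the same offset contains $\mathbf p$, since $|x_i|\le r/2\le h_i$. Its ratio is

$$\sqrt{q/q'}=\sqrt{qq'}/q'.$$

As $q\le r^2/4<q'$, different pairs give different squarefree integers $qq'$. The rank is therefore $\Omega(r^4/\log^2r)$. In both cases Lemmas 1 and 2 finish the proof. □

### 6.4. Efficient Implementation for Polyhedral Norms

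A norm is *polyhedral* if its unit ball is a polytope.

**THEOREM 5.** *For a polyhedral norm and the family of all translates of one box, $\hat y_t$ can be computed exactly in $\operatorname{poly}(m,t,\log s)$ steps. For the 1-norm or the $\infty$-norm and the family of all boxes, $s\cdot\operatorname{poly}(m,t,\log s)$ steps suffice.*

**Proof:** Describe a box by the vector $\mathbf z\in S^{2d}$ of its endpoints. The translates of one box are the integer points of a rational polytope, and they share a radius. Under the 1-norm or the $\infty$-norm there are $O(s)$ possible radii, and the boxes of each radius are the integer points of at most $d$ disjoint rational polytopes. It is thus enough to sum (2) over a polytope on which the radius is constant.

Write $\|\mathbf x\|=\max_i\mathbf a_i\cdot\mathbf x$. For points $\mathbf p',\mathbf p''$ seen so far, possibly equal, consider the signs of

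$$\mathbf a_i\cdot\mathbf x'-\mathbf a_j\cdot\mathbf x'',\qquad \mathbf x'=2(\mathbf p'-\mathbf c_b),\quad \mathbf x''=2(\mathbf p''-\mathbf c_b).\tag{4}$$

The vectors $\mathbf x'$ and $\mathbf x''$ are integer affine functions of $\mathbf z$.

We may replace each of the finitely many linear forms in (4) by a rational form with $O(\log s)$-bit coefficients and the same signs on $\{-2s,\dots,2s\}^{2d}$. To see this, express the required signs as constraints $\ge1$, $=0$ or $\le-1$ on the coefficients. A multiple of the original form satisfies them. Since the dimension is fixed, Cramer's rule gives a small rational solution. We store these replacement forms in the table. They are unnecessary when the $\mathbf a_i$ are rational.

These sign conditions, together with the comparisons of box endpoints with point coordinates, define an arrangement of polynomially many rational hyperplanes in $\mathbb R^{2d}$. Its faces can be listed in polynomial time. On the integer points of each face, all attributes $A_b(P_j)$ with $j\le t$ are affine in $\mathbf z$. Strict inequalities can be made non-strict by integrality.

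It remains to evaluate polynomially many sums of the form

$$\sum_{\mathbf z\in Q\cap\mathbb Z^{2d}}(\alpha_0+\boldsymbol\alpha\cdot\mathbf z)\,e^{\boldsymbol\theta\cdot\mathbf z},$$

where $Q$ is a rational polytope. Apply Theorem 1 to $Q$. Choose $2d$ linearly independent integer vectors $\boldsymbol\xi$, none orthogonal to any $\mathbf w_{ij}$. Vectors $(1,x,\dots,x^{2d-1})$ will do, since each $\mathbf w_{ij}$ excludes fewer than $2d$ values of $x$.

Substitute $\mathbf X=\exp(\boldsymbol\theta+\tau\boldsymbol\xi)$, coordinate by coordinate. Each term has a pole of order at most $2d$ at $\tau=0$. After testing which of the numbers $\boldsymbol\theta\cdot\mathbf w_{ij}$ vanish, we obtain its Laurent expansion through order $\tau$ in a constant number of steps.

The summed coefficients of $1$ and $\tau$ are $\sum e^{\boldsymbol\theta\cdot\mathbf z}$ and $\sum(\boldsymbol\xi\cdot\mathbf z)e^{\boldsymbol\theta\cdot\mathbf z}$. The required sum is a linear combination of these. □

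Call a norm *piecewise analytic* if it is analytic on each of finitely many connected open sets whose union is dense. All $\ell$-norms and all norms with semialgebraic unit balls have this property.

**COROLLARY 6.** *Fix a piecewise analytic norm. EGU can be simulated exactly in $\operatorname{poly}(m,t,\log s)$ steps per trial, for every family consisting of the translates of one box, if and only if the norm is polyhedral.*

**Proof:** Theorem 5 gives one direction. Conversely, if such a simulation exists, then by Theorem 3 the norm is not curved. It therefore agrees with an affine function on each piece. By convexity, each of these functions is a lower bound for the norm everywhere. The norm equals their maximum on a dense set, and hence everywhere, so it is polyhedral. □

## 7. Other Membership Functions

We first replace (1) by the Gaussian

$$\mu_b(\mathbf p)=\exp\big(-\|\mathbf p-\mathbf c_b\|_2^2/\sigma^2\big),$$

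with or without truncation outside $b$.

**THEOREM 7.** *Let $d\ge2$ and let $\sigma^2>0$ be rational, possibly depending on $s$. For Gaussian membership and cubes of half-side $r$, the exact second prediction needs $\Omega(s^2/\log s)$ steps.*

**Proof:** The number $\zeta=e^{-1/\sigma^2}$ is transcendental because $e$ is, so its powers are linearly independent over $\mathbb Q$. The set $\Lambda$ contains $\zeta^q$ for every prime $q\le r^2$ with $q\equiv1\pmod4$. Apply (F2) and Lemmas 1 and 2. □

Next we consider the unnormalized linear functions proposed by Goldman and Scott. In one dimension these are the ramps

$$\mu_{b,\alpha}(p)=\max\{0,\ 1-\alpha\operatorname{dist}(p,b)\}.$$

For one rational slope $\alpha$, this is piecewise affine in the endpoints of $b$, and the summation method of Theorem 5 applies. We now let the learner choose the slope as well. There is one attribute for each interval $b\subseteq S$ and each $\alpha\in\{1/M,2/M,\dots,K/M\}$, where $M,K\le s$. The resulting problem is hard on an ordinary Turing machine.

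**THEOREM 8.** *Given $s,M,K$ in binary, consider computing the first prediction on the bag $\{1\}$, from uniform initial weights, with error less than $s^{-4}/2$. Integer factoring reduces to this problem in deterministic polynomial time. The problem is #P-hard under zero-error randomized Turing reductions.*

**Proof:** There are $N=Ks(s+1)/2$ attributes. Exactly $s-z$ intervals lie at distance $z$ from the point 1. The prediction is therefore $T(s,M)/(MN)$, where

$$T(s,M)=\sum_{j=1}^K\sum_{z=0}^{s-1}(s-z)\max\{0,M-jz\}.$$

Since $MN\le s^4$, the stated accuracy determines the integer $T(s,M)$. For $s\ge M$,

$$R(M):=T(s+1,M)-T(s,M)=\sum_{j=1}^K\sum_{z\ge0}\max\{0,M-jz\}.$$

The second difference of a summand with respect to $M$ is 1 if $jz=M$, and 0 otherwise. Hence

$$R(M+1)-2R(M)+R(M-1)=\#\{j\le K: j\mid M\}.$$

Six predictions thus count the divisors of $M$ up to $K$. Binary search on $K$ finds the least prime factor of $M$, which proves the first claim. Subtracting two counts gives the number of divisors in any interval.

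For the second claim we reduce from the #P-complete problem of counting the subsets of positive integers $a_1,\dots,a_n$ that have a given sum. Put

$$B=n+\sum_i a_i,\qquad Y=4B^2,\qquad X=Y^{10}.$$

We may assume that $B$ is large. By (F4), random sampling and primality testing find, in expected polynomial time, distinct primes

$$q_i=X(1+a_i/Y+\epsilon_i),\qquad 0\le\epsilon_i\le Y^{-2}.$$

Let $M=\prod_iq_i$. Its divisors correspond to the subsets $I\subseteq\{1,\dots,n\}$.

Suppose that $I$ has size $e$ and sum $\sigma$, and let $x=\sum_{i\in I}(a_i/Y+\epsilon_i)$. Then $x\le B/Y\le1$, so

$$1+\frac\sigma Y\;\le\; X^{-e}\prod_{i\in I}q_i\;\le\;1+x+x^2\;\le\;1+\frac\sigma Y+\frac{B+B^2}{Y^2}\;<\;1+\frac{\sigma+1}Y.$$

The intervals $[X^e(1+\sigma/Y),\,X^e(1+(\sigma+1)/Y))$ are disjoint for distinct pairs $(e,\sigma)$ with $0\le\sigma<B$. Counting the divisors of $M$ in the appropriate interval for each size $e$ therefore counts the subsets with the given sum. □

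Gradient descent starts from the same weights in Goldman and Scott's reduction, so Theorem 8 applies to it too.

## 8. Other Results and Future Directions

Theorems 2, 3, 4 and 7 use only the positivity of the initial weights, so no choice of positive prior avoids them. They also hold for the normalized algorithm EG. Its second prediction is $Z'(u_1)/Z(u_1)$, where $Z(u)=\sum_bw_be^{u\mu_b(\mathbf p)}$ and the $w_b$ are the initial weights. This is the second case of Lemma 1, and the proof of Lemma 2 is unchanged.

These four theorems limit exact simulation. They are not lower bounds on the loss of other efficient learners. Goldman and Scott mention approximate simulation as a possible route to arbitrary boxes, and the following observation shows that approximating a prediction is indeed much cheaper than computing it exactly.

**PROPOSITION 9.** *Use any $\ell$-norm and the family of all boxes. Given the bags and $u_1,\dots,u_{t-1}$, let $U=\sum_{j<t}|u_j|$, and let $W$ be EGU's total weight at trial $t$. For $0<\epsilon<1$, the prediction (2) can be approximated within $\epsilon W$ in $\operatorname{poly}(m,t,U,\log s,1/\epsilon)$ steps.*

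**Proof:** Let $\delta\le1/2$. Cut each axis into $O(mt\delta^{-1}\log s)$ integer intervals, so that on each interval the difference from every observed coordinate has constant sign and varies in magnitude by a factor of at most $1+\delta$. Group boxes according to the intervals that contain their $2d$ endpoints. The size of each group is a product of $d$ elementary counts.

Boxes in one group contain the same observed points. For such a point, let $\mathbf a^-$ and $\mathbf a^+$ be its vectors of distances to the lower and upper faces. If both vanish, its membership is 1 throughout the group. Otherwise its membership is

$$1-\frac{\|\mathbf a^+-\mathbf a^-\|_\ell}{\|\mathbf a^++\mathbf a^-\|_\ell}.$$

Within the group, the numerator and the denominator each change by at most $\delta\|\mathbf a^++\mathbf a^-\|_\ell$. So attributes change by at most $4\delta$, and weights change by a factor of at most $e^{4\delta U}$.

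Replace every box by a representative of its group, taking $\delta$ to be a sufficiently small constant multiple of $\epsilon/(1+U)$. The total error is at most $\epsilon W$. □

Three questions remain open. The first is the best exponent in Theorem 3 that holds for all curved norms. The second concerns the membership function $1-\|\mathbf p-\mathbf c_b\|_2^2/\rho_b^2$ on boxes of one shape. Its values lie in a short arithmetic progression, so Lemma 1 gives no useful bound, and its sums are truncated theta functions. The third concerns gradient descent with membership function (1). Its predictions are affine in the labels, so a lower bound would have to address the cost of computing their coefficients.
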